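\documentclass[journal,onecolumn,11pt]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumerate}
\usepackage{cite}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{claim}{Claim}
\newtheorem{fact}{Fact}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}

\newcommand{\Rcs}{R_{\mathrm{cs}}}
\newcommand{\val}{\operatorname{val}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\sd}{\mathbin{\triangle}}

\title{Achievability of the Cut-Set Bound in Broadcast Function
Computation Is Undecidable}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
An encoder observes two sources $X$ and $Y$ and broadcasts one message to
two decoders. Decoder~1 knows $X$ and wants $Z_1=f(X,Y)$, while decoder~2
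knows $Y$ and wants $Z_2=g(X,Y)$. Ravi and Dey showed that the cut-set bound
$\max\{H(Z_1|X),H(Z_2|Y)\}$ is achievable if the functions are compatible or
the sources are binary. We show that no effective criterion describes all the
cases in which it is achievable. Given the tables of $f$ and $g$ on arbitrary
finite alphabets, it is undecidable whether the cut-set bound is the optimal
rate. This holds for $\epsilon$-error codes and for variable length zero
error codes, even if $X$ and $Y$ are independent and uniform and $g$ is
Boolean. In fact, the instances on which the bound is loose cannot be
enumerated. It follows that every computable achievable rate exceeds the
cut-set bound on some instance where the bound is tight. For general $g$,
every computable converse fails to improve on the cut-set bound on instances
where it is loose by arbitrarily many bits. The proof constructs functions
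for which any code meeting the bound must contain permutations that
approximately satisfy prescribed relations, and then applies a theorem of
Bowen, Chapman, Lubotzky and Vidick.
\end{abstract}

\section{Introduction}

We study the broadcast function network with complementary side information,
introduced by Ravi and Dey~\cite{RD}. A single encoder sees $n$ i.i.d.\
copies of a pair $(X,Y)$ and sends a common message over a noiseless link.
One decoder holds $X^n$ and must compute $Z_1=f(X,Y)$ at every position. The
other holds $Y^n$ and must compute $Z_2=g(X,Y)$. Looking at each decoder
alone gives the cut-set bound
\[
 \Rcs=\max\{H(Z_1|X),\,H(Z_2|Y)\}.
\]
When this rate is achievable, serving both decoders costs no more than
serving the more demanding one. The subject of this paper is when that
happens.

It was shown in~\cite{RD} that $\Rcs$ is achievable with $\epsilon$-error if
$X$ and $Y$ are binary, or if $f$ and $g$ are \emph{compatible}, which means
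that both demands are equivalent, given the side information, to one common
function. The same paper gave a single letter achievable rate $R_I$ for all
functions. The zero error rate for $f=g$ was found in~\cite{RDrelay}. Sun and
Jafar~\cite{SJ} allowed arbitrary side information. They solved the linear
case, and showed that in general the joint entropies of the demands and the
side information do not determine the rate. Graph based bounds for more
decoders are given in~\cite{Malak}.

These results suggest looking for a necessary and sufficient condition that
extends compatibility. Such a condition could exist even without a formula
for the optimal rate, because a code at rate $\Rcs$ must meet several
inequalities with equality. We prove that there is no such condition that an
algorithm can check. This is so even for independent uniform sources, where
an instance is just a pair of tables, and even if decoder~2 wants only one
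bit per position. The obstruction affects both kinds of bounds. No computable
converse detects all the instances on which $\Rcs$ is loose, and no
computable achievable rate, $R_I$ included, attains $\Rcs$ on all the
instances where it is tight. Our alphabets grow with the instance, so the
results do not settle particular small problems such as the ternary example
left open in~\cite{SJ}.

Undecidability is known for network coding and for problems about entropy
vectors~\cite{Li,KY,Yashfe}. There the computation is encoded in a growing
number of nodes or random variables. Uncomputability of capacity has also
been reported recently for relay and interference channels (see
\cite{Gauss} and its references). Our network has one encoder, which knows
everything, one noiseless link and two decoders, and we ask only whether one
explicit bound is met.

We first observe that a code at rate $H(Z_1|X)$ must help decoder~2 while
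revealing almost nothing about $X^n$. We then design functions for which this
can be done only by using the side information at one position to answer the
demand at another. The pattern of such uses defines permutations of the $n$
positions, and the functions force relations among these permutations. The
undecidable problem that we reduce from is the approximation of the sofic
value of a subgroup test~\cite{BCLV,BCV}. The other tools are known ones.
We use Marton's coupling inequality~\cite{Marton}. We use the collision
estimate behind the leftover hash lemma~\cite{ILL}, with a split into fixed
and dense coordinates in the spirit of~\cite{GLMWZ}. We also use linearity
and dictatorship testing~\cite{BLR,BCHKS,BGS}.

Section~\ref{sec_problem} contains the model and the definitions. The results
are stated in Section~\ref{sec_results} and proved in
Section~\ref{sec_proofs}.

\section{Problem formulation and definitions}
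\label{sec_problem}

\subsection{Problem formulation: function computation}

All alphabets are finite, logarithms are to base $2$, and
$[n]=\{1,\dots,n\}$. A code of length $n$ and rate $R$ maps $(X^n,Y^n)$ to a
message $M$ that takes at most $2^{nR}$ values. Decoder~1 estimates $Z_1^n$
from $(M,X^n)$, and decoder~2 estimates $Z_2^n$ from $(M,Y^n)$. Let $R^*$ be
the infimum of the rates at which the probability that either estimate is
wrong can be made to vanish as $n\to\infty$.

The same number is the optimal expected rate of prefix free variable length
codes with zero error~\cite[Theorem~1]{SJ}. The reason is that the encoder
can run both decoders, and can send the sources uncoded whenever one of them
would fail. So we work only with $\epsilon$-error codes.

An instance $(p_{XY},f,g)$ is \emph{tight} if $R^*=\Rcs$, and \emph{loose}
if $R^*>\Rcs$. It is \emph{uniform} if $X$ and $Y$ are independent and
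uniformly distributed. A uniform instance is specified by the tables of $f$
and $g$. The \emph{$t$-th power} of an instance treats $t$ independent copies
as one symbol. This multiplies both $R^*$ and $\Rcs$ by $t$.

The achievable rate of~\cite{RD} is
\[
 R_I=\min_{p(u|x,y)}\max\{I(X;U|Y),\,I(Y;U|X)\}.
\]
Here $U$ is a random set of pairs that contains $(X,Y)$, and on which $f$
depends only on $x$ and $g$ depends only on $y$.

\subsection{Rule systems}

\begin{definition}
A \emph{rule system} consists of a finite set $\Theta$ of \emph{modes}, a
nonempty finite set of \emph{generators}, and finitely many \emph{rules}. A
rule is a tuple $(e_1,\dots,e_m;\Gamma,\Gamma')$, where $m\ge1$, the $e_h$
are distinct generators, and $\Gamma,\Gamma'\subseteq\Theta$.
\end{definition}

\begin{definition}
Let $\Omega$ be a nonempty finite set with a mode $\theta_i$ for each
$i\in\Omega$ and a permutation $\pi_e$ for each generator $e$. The rule
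$(e_1,\dots,e_m;\Gamma,\Gamma')$ \emph{holds at} $i$ if either
$\theta_i\notin\Gamma$, or the point
$j=\pi_{e_{m-1}}\cdots\pi_{e_1}(i)$ satisfies
\[
 \theta_j\in\Gamma'\quad\text{and}\quad \pi_{e_m}(j)=i .
\]
For $m=1$ we take $j=i$. The structure is an \emph{$\eta$-model} if each rule
fails on at most $\eta|\Omega|$ points. Its \emph{mode distribution} is the
empirical distribution of the $\theta_i$.
\end{definition}

\begin{example}
The rule $(e;\Gamma,\Theta)$ says that $\pi_e$ fixes every point whose mode
is in $\Gamma$. The rule $(e,e';\Gamma,\Gamma')$ says that $\pi_e$ sends each
such point to a point with mode in $\Gamma'$, and that $\pi_{e'}$ sends it
back.
\end{example}

\subsection{Subgroup tests}

A \emph{subgroup test} is given by a finite set $\Sigma$, a finite set $\cK$
of words in the letters $\Sigma\cup\Sigma^{-1}$, and a function $F$ from the
subsets of $\cK$ to the rationals in $[0,1]$. An assignment $\sigma$ of
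permutations of a finite set $\Omega$ to the letters of $\Sigma$ extends to
words by inversion and composition. The \emph{sofic value} of the test is
\[
 \val=\sup_{\Omega,\sigma}\ \frac1{|\Omega|}\sum_{i\in\Omega}
 F\big(\{\omega\in\cK:\sigma(\omega)i=i\}\big).
\]
In~\cite[Section~1]{BCLV} a test is a distribution on finitely many
challenges, and our $F$ is the resulting acceptance probability. We use the
following result of Bowen, Chapman, Lubotzky and Vidick.

\begin{fact}[\cite{BCLV,BCV}]
\label{fact_sofic}
No algorithm, given a subgroup test and a rational $\eta>0$, computes the
sofic value of the test to within $\eta$.
\end{fact}

\section{Main results}
\label{sec_results}

Our main result concerns the simplest source distributions.

\begin{theorem}
\label{thm_main}
Among uniform instances with $g$ taking values in $\{0,1\}$, the set of loose
instances is not recursively enumerable. In particular, no algorithm decides
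from the tables of $f$ and $g$ whether $R^*=\Rcs$.
\end{theorem}

A real function of the instance is called \emph{computable} if an algorithm
approximates it to any given accuracy. Every single letter expression
obtained by optimizing information quantities over test channels, with
computable cardinality bounds and prescribed supports, is of this kind.

\begin{theorem}
\label{thm_bounds}
Let $\Phi$ be a computable function on uniform instances.
\begin{enumerate}[(i)]
\item Suppose that $\Phi\le R^*$ on all uniform instances. Then for every
$\Delta>0$ there is a uniform instance with $\Phi\le\Rcs$ and
$R^*\ge\Rcs+\Delta$.
\item Suppose that $\Phi\ge R^*$ on all uniform instances. Then there is a
uniform instance with Boolean $g$ for which $R^*=\Rcs<\Phi$.
\end{enumerate}
\end{theorem}

Part (ii) applies to $R_I$. It also applies to the $t$-letter version of
$R_I$, even if $t$ is allowed to be any computable function of the instance.

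Both theorems follow from the next one, which shows that codes meeting the
cut-set bound can be made to simulate any rule system.

\begin{theorem}
\label{thm_sim}
From a rule system and an integer $k\ge2$ one can compute an integer
$B\ge k$. From these and a rational distribution $\mu$ on $\Theta$ one can
compute a uniform instance with Boolean $g$ that has the following
properties.
\begin{enumerate}[(a)]
\item If the system has a $0$-model whose mode distribution $\mu'$ satisfies
$\mu\ge(1-\frac1{2B})\mu'$ entrywise, then the instance is tight.
\item If the instance is tight, then the system has a $(C/k)$-model whose
mode distribution is within $1/k$ of $\mu$ in $\ell_1$ distance. The constant
$C$ depends only on the rule system.
\end{enumerate}
\end{theorem}

\section{Proofs of the results}
\label{sec_proofs}

\subsection{Proof of Theorem~\ref{thm_main}}

We deduce Theorem~\ref{thm_main} from Theorem~\ref{thm_sim}. We first
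translate subgroup tests into rule systems.

\begin{lemma}
\label{lem_rules}
From a subgroup test one can compute a rule system and a rational function
$\hat F:\Theta\to[0,1]$ with the following properties, where
$\hat F(\mu)=\sum_\theta\mu(\theta)\hat F(\theta)$.
\begin{enumerate}[(i)]
\item There are $0$-models whose mode distributions $\mu$ have $\hat F(\mu)$
arbitrarily close to $\val$.
\item The mode distribution $\mu$ of any $\eta$-model satisfies
$\hat F(\mu)\le\val+O(\eta)$, with a constant that depends only on the test.
\end{enumerate}
\end{lemma}

\begin{proof}
Enlarge $\cK$ so that it contains the empty word $\emptyset$ and is closed
under deleting the first letter, and let $F$ ignore the new words. A mode is
a map $\theta:\cK\to[2|\cK|+1]$, and we put
\[
 \hat F(\theta)=F(\{\omega:\theta(\omega)=\theta(\emptyset)\}).
\]
There is a generator $\langle s\rangle$ for each
$s\in\Sigma\cup\Sigma^{-1}$, and there are two generators $[\omega]$ and
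$[\omega]'$ for each $\omega\in\cK$. The rules are:
\begin{enumerate}[1)]
\item $([\emptyset];\Theta,\Theta)$, and
$(\langle s\rangle,\langle s^{-1}\rangle;\Theta,\Theta)$ for $s\in\Sigma$;
\item $([\omega],\langle s\rangle,[s\omega]';\Theta,\Theta)$ whenever
$s\omega\in\cK$;
\item $([\omega],[\omega]';\{\theta:\theta(\omega)=c\},
\{\theta:\theta(\emptyset)=c\})$ for all $\omega$ and $c$;
\item $([\omega];\{\theta:\theta(\omega)=\theta(\emptyset)\},\Theta)$ for all
$\omega$.
\end{enumerate}

(i) Given $(\Omega,\sigma)$, join $i$ to $\sigma(\omega)i$ whenever
$\omega\in\cK$ and the two points differ. The degrees are at most $2|\cK|$,
so the graph has a proper coloring $\chi$ with $2|\cK|+1$ colors. Put
$\theta_i(\omega)=\chi(\sigma(\omega)i)$,
$\pi_{\langle s\rangle}=\sigma(s)$, $\pi_{[\omega]}=\sigma(\omega)$ and
$\pi_{[\omega]'}=\sigma(\omega)^{-1}$. All the rules hold, and
$\theta_i(\omega)=\theta_i(\emptyset)$ exactly when $\sigma(\omega)i=i$. So
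$\hat F(\mu)$ equals the value attained by $\sigma$.

(ii) Given an $\eta$-model, put $\sigma(s)=\pi_{\langle s\rangle}$ for
$s\in\Sigma$. Each of the following statements holds outside an $O(\eta)$
fraction of the points. By 3), $\pi_{[\omega]'}$ inverts $\pi_{[\omega]}$.
Then 1), 2) and induction on the length of $\omega$ give
$\pi_{[\omega]}=\sigma(\omega)$. By 3), $\pi_{[\omega]}(i)=i$ implies
$\theta_i(\omega)=\theta_i(\emptyset)$, and 4) gives the converse. So the
value attained by $\sigma$ is at least $\hat F(\mu)-O(\eta)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm_main}]
Fix a subgroup test, its rule system, and a rational $t$. For each $k$, list
the finitely many distributions $\mu$ whose entries are multiples of
$1/(2B|\Theta|)$ and which satisfy $\hat F(\mu)\ge t-1/k$. Let
$\mathcal I_k$ be the set of instances that Theorem~\ref{thm_sim} assigns to
them. We claim that
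\begin{equation}
\label{eq_re}
 \val<t\iff\text{for some $k$, all instances in $\mathcal I_k$ are loose.}
\end{equation}

Suppose that $\val\ge t$, and fix $k$. By Lemma~\ref{lem_rules}(i), some
$0$-model has a mode distribution $\mu'$ with $\hat F(\mu')\ge t-1/(2k)$.
Round the entries of $(1-\frac1{2B})\mu'$ up to multiples of
$1/(2B|\Theta|)$. Their sum is at most $1$, so increasing one entry gives a
distribution $\mu$. Since $B\ge k$, we have $\hat F(\mu)\ge t-1/k$. The
corresponding instance belongs to $\mathcal I_k$, and it is tight by
Theorem~\ref{thm_sim}(a).

Conversely, if $\mathcal I_k$ contains a tight instance, then
Theorem~\ref{thm_sim}(b) and Lemma~\ref{lem_rules}(ii) give
$\val\ge t-O(1/k)$. If this happens for every $k$, then $\val\ge t$. This
proves \eqref{eq_re}.

If the loose instances could be enumerated, then \eqref{eq_re} would let us
enumerate the rationals above $\val$. The rationals below $\val$ can be
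enumerated by trying all $(\Omega,\sigma)$. Together, the two enumerations
would compute $\val$ to any accuracy, contrary to Fact~\ref{fact_sofic}.
\end{proof}

\subsection{Proof of Theorem~\ref{thm_bounds}}

Since $\Phi$ and $\Rcs$ are computable, the instances with $\Phi>\Rcs$ can be
enumerated.

Suppose that (i) fails for some $\Delta$. A large enough power of a loose
instance has $R^*\ge\Rcs+\Delta$, and hence has $\Phi>\Rcs$. All powers of a
tight instance have $\Phi\le\Rcs$. So an instance is loose if and only if one
of its powers has $\Phi>\Rcs$.

Suppose that (ii) fails. Then an instance with Boolean $g$ is loose if and
only if it has $\Phi>\Rcs$.

In either case the loose instances with Boolean $g$ can be enumerated, which
contradicts Theorem~\ref{thm_main}. \hfill$\square$

\subsection{Proof of Theorem~\ref{thm_sim}}

\begin{remark}
The construction rests on the following mechanism. At position $j$,
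decoder~2 sees a hash $w+Sb$, where $w$ is long, $b$ is short, and $S$ is a
random matrix that it knows. At position $i$ it is occasionally given a short
hint $a$ and asked for a bit of a long string $x$, which is part of $X$. The
encoder can send $w(j)+x(i)$ without revealing anything about $X^n$. This
answers the query provided that the hint at $i$ determines $b(j)$. We shall
show that a code at the cut-set rate must use almost every hash in this way.
\end{remark}

\subsubsection*{The instance}

Strings are binary, and $+$ denotes addition over $\mathbb F_2$. We first
name some short strings, called \emph{registers}. Each is either an
\emph{original} or a \emph{copy} of an original.
\begin{itemize}
\item For each generator $e$ there are two originals $\alpha_e^1,\alpha_e^2$
and their copies $\beta_e^1,\beta_e^2$, of $k^2$ bits each. We write
$\alpha_e=(\alpha_e^1,\alpha_e^2)$ and $\beta_e=(\beta_e^1,\beta_e^2)$.
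\item For each rule $\rho=(e_1,\dots,e_m;\Gamma,\Gamma')$ there are an
original $\tau_\rho^0$ and its copies $\tau_\rho^1,\dots,\tau_\rho^{m-1}$,
of $k$ bits each. These registers are called \emph{tags}.
\end{itemize}
The word ``copy'' describes the role of a register in the code. In the source
all the registers will be independent.

Next we define \emph{links}. A link $\lambda$ has a \emph{hint} $a_\lambda$
and a \emph{mask} $b_\lambda$. These are tuples of registers, and they may
depend on a mode $\theta$.
\begin{center}
\renewcommand{\arraystretch}{1.25}
\begin{tabular}{l|l|l}
link $\lambda$ & hint $a_\lambda$ & mask $b_\lambda$\\ \hline
copy link of a copy $u$ & the original of $u$ & $u$\\
generator link of $e$ & $\beta_e$ & $\alpha_e$\\
rule link $(\rho,h)$, $1\le h<m$ & $\beta_{e_h},\ \tau_\rho^{h-1}$
 & $\alpha_{e_h},\ \tau_\rho^{h}$\\
rule link $(\rho,m)$ & $\beta_{e_m}$, and $\tau_\rho^{m-1}$ if
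$\theta\in\Gamma'$ & $\alpha_{e_m}$, and $\tau_\rho^0$ if $\theta\in\Gamma$
\end{tabular}
\end{center}
When a hint or a mask is used as a vector, an absent tag is replaced by
zeros. The \emph{generator of} the rule link $(\rho,h)$ is $e_h$, and that of
the generator link of $e$ is $e$.

Fix orders on the generators and on the rules. List the generator links
first, and then the rule links in the lexicographic order of $(\rho,h)$. The
word ``earlier'' always refers to these orders. If the list has $p$ entries,
its $j$-th link gets the length $\ell_\lambda=k^{2(p-j)+4}$. Every copy link
gets the length $k^{2p+4}$. Put $\ell=\sum_\lambda\ell_\lambda$ and
$q=2k^2+k$, so that every hint has at most $q$ bits. Let $d$ be the total
length of the copies.

The source $X$ consists of the following independent uniform strings:
\begin{itemize}
\item all the originals;
\item for each copy $u$, a string $P_u$ of the same length as $u$;
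\item for each link $\lambda$, a \emph{payload} $x_\lambda$ of $\ell_\lambda$
bits;
\item one more payload $x_0$ of $q$ bits, whose hint $a_0$ is empty.
\end{itemize}
Let $B$ be the number of bits in $X$ plus $d+\ell+q+2+|\Theta|$. The source
$Y$ is independent of $X$ and has the following independent components:
\begin{itemize}
\item a mode $\theta$ with distribution $\mu$;
\item for each copy $u$, a uniform string $D_u$ of the same length as $u$;
\item for each link $\lambda$, a uniform string $L_\lambda$ of $\ell_\lambda$
bits, called a \emph{hash}, and a uniform binary matrix $S_\lambda$ with
$\ell_\lambda$ rows and one column for each bit of $b_\lambda$;
\item a uniform string $K$ of $q+2$ bits;
\item a \emph{query} $Q$, which is $\bot$ with probability $1-\frac1{2B}$,
and otherwise names a uniformly chosen payload bit.
\end{itemize}
The value of a copy $u$ is $P_u+D_u$. Define
\[
 w_\lambda=L_\lambda+S_\lambda b_\lambda,\qquad
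 N=\begin{cases}K&\text{if }Q=\bot,\\
 K+a_\lambda&\text{if $Q$ names a bit of }x_\lambda,\end{cases}
\]
where $a_\lambda$ is padded with zeros. Writing $D=(D_u)$, $S=(S_\lambda)$
and $w=(w_\lambda)$, the functions are
\[
 f(X,Y)=(\theta,D,w,N),\qquad
 g(X,Y)=\begin{cases}0&\text{if }Q=\bot,\\
 \text{the bit named by }Q&\text{otherwise.}\end{cases}
\]

Given $(X,\theta,D,S,Q)$, the pair $(w,N)$ is uniform. Hence
$X,\theta,D,w,N,S,Q$ are independent. Since $H(Z_2|Y)\le1$, we get
\begin{equation}
\label{eq_cut}
 \Rcs=H(Z_1|X)=H(\mu)+d+\ell+q+2 .
\end{equation}
Put $T=(X,Z_1)$. It determines the mode, the registers, the payloads and $w$,
and it is independent of $(S,Q)$.

The probabilities of $Y$ are rational. To obtain a uniform instance, split
each value of $Y$ into equally likely values on which $f$ and $g$ behave
identically. This does not change $\Rcs$, and it does not increase $R^*$. It
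does not decrease $R^*$ either. Indeed, the new $Y^n$ is a function of the
old $Y^n$ and of randomness independent of $(X^n,Y^n)$, and this randomness
can be fixed without increasing the error probability of a given code. So it
suffices to prove (a) and (b) for the instance before splitting.

We write $u(i)$ for the value of a component $u$ at position $i$.

\begin{proof}[Proof of part (a)]
With probability tending to one, at least $(1-1/B)n$ positions can be
partitioned into disjoint replicas of the $0$-model with matching modes. Fix
such a partition as a function of $\theta^n$. It gives permutations $\pi_e$
of the covered positions that satisfy every rule.

For each copy $u$ define a permutation $\sigma_u$ of these positions. It is
$\pi_e^{-1}$ if $u$ is $\beta_e^1$ or $\beta_e^2$, and it is
$\pi_{e_h}\cdots\pi_{e_1}$ if $u=\tau_\rho^h$. Put $\sigma_\lambda=\sigma_u$
for the copy link of $u$, and $\sigma_\lambda=\pi_e$ for a link with
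generator $e$. The message has four parts.
\begin{enumerate}[1)]
\item The sequence $\theta^n$, compressed to $nH(\mu)+o(n)$ bits.
\item For each covered $i$, the sums $u(\sigma_u i)+u_0(i)$ for all copies
$u$, where $u_0$ is the original of $u$, and the sums
$w_\lambda(\sigma_\lambda i)+x_\lambda(i)$ for all links $\lambda$.
\item For each uncovered $i$, the strings $D(i)$ and $w(i)$.
\item The sequence $N^n+c^n$. Here $c^n\in(\mathbb F_2^{q+2})^n$ is a
codeword that encodes $x_0^n$ and all the payloads of the uncovered positions.
\end{enumerate}
In 4), at most $n(q+1)$ bits are encoded. The erasure channel on
$\mathbb F_2^{q+2}$ with erasure probability $1/(2B)$ has capacity at least
$q+3/2$. So we may take $c^n$ from a code with vanishing maximal error on that
channel. The total rate tends to \eqref{eq_cut}.

Decoder~1 learns $\theta^n$. It knows the originals, the $P_u$ and the
payloads, and therefore also $c^n$. By subtraction it obtains $D^n$, $w^n$
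and $N^n$.

Decoder~2 knows $\theta^n$, and it knows $N(i)$ whenever $Q(i)=\bot$. The
queries are independent of $c^n$, so it decodes $c^n$ with high probability.
This answers all queries about $x_0$ and all queries at uncovered positions.
It also reveals $N^n$.

Now let a bit of $x_\lambda$ be queried at a covered position $i$, and put
$j=\sigma_\lambda i$. The sum $K(i)+N(i)$ gives the hint $a_\lambda(i)$. We
claim that the hint and the sums in 2) determine the mask $b_\lambda(j)$.
\begin{itemize}
\item For a copy link this is immediate.
\item For a link with generator $e$, the sum $\beta_e(i)+\alpha_e(j)$ was
sent.
\item For the link $(\rho,h)$ with $h<m$, the tags $\tau_\rho^{h-1}(i)$ and
$\tau_\rho^h(j)$ differ by known strings from $\tau_\rho^0$ at one and the
same position.
\item For the link $(\rho,m)$, a tag is needed only if $\theta_j\in\Gamma$.
In that case the rule at $j$ gives $i=\pi_{e_{m-1}}\cdots\pi_{e_1}(j)$ and
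$\theta_i\in\Gamma'$. So the hint contains $\tau_\rho^{m-1}(i)$, which
determines $\tau_\rho^0(j)$.
\end{itemize}
Decoder~2 then computes $w_\lambda(j)=L_\lambda(j)+S_\lambda(j)b_\lambda(j)$,
and from it $x_\lambda(i)$.
\end{proof}

Before proving part (b) we give three lemmas. The first holds for every
instance.

\begin{lemma}
\label{lem_markov}
Suppose that $R^*=H(Z_1|X)$, and let $T=(X,Z_1)$. Along a sequence
$n\to\infty$ there are random variables $M$ such that $M-T^n-Y^n$ is a Markov
chain, $I(M;X^n)=o(n)$, and $H(Z_2^n|M,Y^n)=o(n)$.
\end{lemma}

\begin{proof}
Take codes whose rates tend to $H(Z_1|X)$ and whose error probabilities tend
to zero. By Fano's inequality at decoder~1,
\[
 H(M)\ge I(M;X^n)+nH(Z_1|X)+H(M|T^n)-o(n).
\]
So $I(M;X^n)=o(n)$ and $I(M;Y^n|T^n)=o(n)$.

Marton's inequality~\cite{Marton} states that a law $P'$ on $n$-tuples can be
coupled with a product law $P$ so that the expected Hamming distance is at
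most $\sqrt{nD(P'\|P)}$. For each value of $(M,T^n)$, apply it to the
conditional law of $Y^n$ and to $\prod_ip_{Y|T}(\cdot|T_i)$. This gives a
sequence $\tilde Y^n$ such that $M-T^n-\tilde Y^n$ is a Markov chain and
$(T^n,\tilde Y^n)$ has the law of $(T^n,Y^n)$. The average of the divergences
is $I(M;Y^n|T^n)$. By concavity, the expected distance between $Y^n$ and
$\tilde Y^n$ is $o(n)$.

Put $\tilde Z_{2,i}=g(X_i,\tilde Y_i)$. Fano's inequality gives
\[
 H(\tilde Z_2^n|M,\tilde Y^n)\le H(Y^n|\tilde Y^n)+H(Z_2^n|M,Y^n)
 +H(\tilde Z_2^n|Z_2^n)=o(n).
\]
Now rename $\tilde Y^n$ as $Y^n$.
\end{proof}

The second lemma is a stability statement of a known type (compare
\cite{BGS,Farah}). We include a proof of the form that we need.

\begin{lemma}
\label{lem_perm}
Let $J$ map subsets of $[n]$ to subsets of $[n]$. Suppose that
$|J(I)|\le|I|+\eta n$ for all $I$, and that
$|J(I_1)\cup J(I_2)\cup J(I_3)|\ge(1-\eta)n$ for every partition of $[n]$
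into three possibly empty parts. Then there is a permutation $\pi$ of $[n]$
with $|J(I)\sd\pi(I)|=O(\eta n)$ for all $I$. The constant is absolute.
\end{lemma}

\begin{proof}
Write $A\approx A'$ if $|A\sd A'|=O(\eta n)$. By counting, for every
partition all but $5\eta n$ points lie in exactly one of the sets $J(I_j)$.
Let $I,I'$ be disjoint and let $I''$ be the complement of their union. The
partitions $(I,I',I'')$ and $(I\cup I',\emptyset,I'')$ give
\[
 J(I)\sd J(I')\approx[n]\setminus J(I'')\approx J(I\cup I').
\]
Splitting two arbitrary sets into their intersection and their differences,
we get
\begin{equation}
\label{eq_lin}
 J(I)\sd J(I')\approx J(I\sd I')\quad\text{for all }I,I'.
\end{equation}

A function $\phi:\mathbb F_2^n\to\mathbb F_2$ differs from some linear
function on a fraction of inputs at most
$\Pr\{\phi(v)+\phi(v')\ne\phi(v+v')\}$, where $v,v'$ are independent and
uniform~\cite{BCHKS}. For each $j$, apply this to the indicator of
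$j\in J(I)$ as a function of $I$. We obtain sets $E_j\subseteq[n]$ such that
\[
 J'(I)=\{j:|E_j\cap I|\text{ is odd}\}
\]
satisfies $\mathbb E|J(I')\sd J'(I')|=O(\eta n)$ for uniformly random $I'$.
The map $J'$ satisfies \eqref{eq_lin} exactly, and $I\sd I'$ is uniform for
each fixed $I$. Averaging \eqref{eq_lin} over $I'$ therefore gives
$J(I)\approx J'(I)$ for every $I$.

Now take a uniformly random partition into three parts. If $|E_j|$ is even,
then $j$ never lies in exactly one of $J'(I_1),J'(I_2),J'(I_3)$. If $|E_j|$
is odd and at least $3$, then $j$ lies in all three with probability
$(1-3^{1-|E_j|})/4\ge2/9$. Hence $E_j$ is a singleton $\{\kappa(j)\}$ for all
$j$ in a set $G$ of size $n-O(\eta n)$.

Since $G\subseteq J'(\kappa(G))$, the first hypothesis gives
$|\kappa(G)|\ge n-O(\eta n)$. So $\kappa$ is injective on a set of size
$n-O(\eta n)$. Extend this injection to a permutation and call its inverse
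$\pi$. Then $J'(I)\approx\pi(I)$ for every $I$.
\end{proof}

From now on we assume that our instance is tight, take $M$ from
Lemma~\ref{lem_markov}, and let $n$ be large. \emph{All constants in
$O(\cdot)$ depend only on the rule system}, and not on $k$, $\mu$, $n$ or the
sets under consideration.

Let $G_i=\bot$ if $Q(i)=\bot$, and $G_i=(Q(i),T_i)$ otherwise. By the choice
of $B$, we have $H(G_i)\le2$. Put
\[
 W=(M,\theta^n,D^n,N^n,G^n).
\]
The Markov chain makes $(S^n,Q^n)$ independent of $(M,T^n)$. In particular,
$S^n$ is independent of $(W,T^n)$.

The \emph{source variables} are the registers, the payloads and the
$w_\lambda$, at all positions. The \emph{variables} are the source variables
together with the hashes $L_\lambda(i)=w_\lambda(i)+S_\lambda(i)b_\lambda(i)$.
There are $O(n)$ variables. For a set $U$ of variables, $\|U\|$ is its total
length in bits. The sets of all originals, registers, tags, payloads and
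hashes are denoted by $\cO,\cR,\cT,\cP$ and $L$.

For $I\subseteq[n]$, we write $u(I)$ for the set of variables of the
component $u$ at the positions in $I$, and just $u$ when $I=[n]$. Hints and
masks contain only the tags that are present. For $V\subseteq L$, let $A(V)$
consist of $w_\lambda(i)$ and the registers of $b_\lambda(i)$, over all
$L_\lambda(i)\in V$. Given $(W,S^n)$, the set $A(V)$ determines $V$.

For an outcome of all the random variables, define
\[
 r(U)=-\log\Pr\{U\text{ takes its observed value}\mid W,S^n\},\qquad
 r(U|Z)=r(U\cup Z)-r(Z).
\]
The function $r$ is monotone and obeys the chain rule exactly. The third
lemma shows that, for a suitable outcome, it behaves like an entropy up to
$O(n)$ bits.

\begin{lemma}
\label{lem_outcome}
For large $n$ there is an outcome for which the following hold
simultaneously.
\begin{enumerate}[(i)]
\item For all sets $U,Z,Z'$ of variables,
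$r(U|Z\cup Z')\le r(U|Z)+O(n)$ and $r(U|Z)\le\|U\|+O(n)$.
\item For every payload $x_\lambda$, including $x_0$, and every
$I\subseteq[n]$, we have $r(x_\lambda(I)\,|\,a_\lambda(I)\cup L)=O(n)$.
\item For every set $Z$ of source variables,
\[
 r(L|Z)\ge\min_{V\subseteq L}\big\{r(A(V)|Z)+\|L\setminus V\|\big\}-O(n).
\]
\item $r(\cR\cup\cP)\ge\|\cO\|+\|L\|-O(n)$.
\item The empirical distribution of $\theta^n$ is within $1/k$ of $\mu$ in
$\ell_1$ distance.
\end{enumerate}
\end{lemma}

\begin{proof}
We show that each item fails with probability at most $1/10$ if the constants
are large enough. Item (v) is the law of large numbers. For any random
variables $U,Z$ and any conditional distribution $p'$, Markov's inequality
applied to $p'(U|Z)/p(U|Z)$ gives
\begin{equation}
\label{eq_dens}
 \Pr\{-\log p(U|Z)>-\log p'(U|Z)+t\}\le2^{-t}.
\end{equation}
There are $2^{O(n)}$ choices of the sets in the lemma, so a union bound is
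possible with $t=O(n)$.

(i) Use \eqref{eq_dens} conditionally on $(W,S^n)$, with $p'$ the law of $U$
given $Z$ for the first inequality and the uniform law for the second.

(ii) Let $W_i$ be $W$ with $G_i$ removed. Let $\hat a_i$ be the hint of the
payload queried at $i$, or $\bot$ if there is no query. The tuple
$(W_i,S^n,L,Q(i),\hat a_i)$ determines $(M,Y^n,Z_2^{i-1})$. The query $Q(i)$
is independent of $(W_i,S^n,T^n)$, and it names each payload bit with
probability at least $1/(2B^2)$. Hence
\begin{align*}
 H(Z_{2,i}|M,Y^n,Z_2^{i-1})
 &\ge\frac1{2B^2}\sum_\lambda H(x_\lambda(i)|W_i,S^n,L,a_\lambda(i))\\
 &\ge\frac1{2B^2}\sum_\lambda H(x_\lambda(i)|W,S^n,L,a_\lambda(i)).
\end{align*}
Sum over $i$ and use Lemma~\ref{lem_markov}. For large $n$, the sum of the
nonnegative quantities $r(x_\lambda(i)|a_\lambda(i)\cup L)$ over all $i$ and
$\lambda$ has mean at most $n$. It is therefore at most $20n$ with
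probability at least $19/20$. Now use \eqref{eq_dens}, with $p'$ the product
over $i\in I$ of the laws of $x_\lambda(i)$ given $(W,S^n,L,a_\lambda(i))$.

(iii) Fix the observed $(W,T^n)$. Draw a second set of values of the source
variables from their law given $W$ and the observed value of $Z$. Two distinct
values of $(w_\lambda(i),b_\lambda(i))$ have the same hash with probability at
most $2^{-\ell_\lambda}$ over $S_\lambda(i)$, and the matrices are
independent. Summing over the set $V$ of hashes whose inputs agree in the two
samples gives
\[
 \mathbb E_{S^n}\,2^{-r(L|Z)}\le\sum_{V\subseteq L}
 2^{-r(A(V)|Z)-\|L\setminus V\|}.
\]
The right side does not depend on $S^n$, and it has $2^{O(n)}$ terms. Apply
Markov's inequality and a union bound over $Z$.

(iv) Write $\imath(\cdot|\cdot)=-\log p(\cdot|\cdot)$. Given $D^n$, the
registers and payloads are equivalent to $X^n$. Thus
\[
 r(\cR\cup\cP)=\imath(X^n|W)\ge\imath(X^n|M)
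 -\imath(\theta^n,D^n,N^n|M)-\imath(G^n|M,\theta^n,D^n,N^n).
\]
The sequence $X^n$ consists of $\|\cO\|+\|L\|+n(d+q)$ uniform bits. The first
term on the right falls short of this number by the information density of
$(M,X^n)$, whose positive part has mean at most $I(M;X^n)+1=o(n)$. By
\eqref{eq_dens}, the second term is at most $n(d+q)+O(n)$ with probability
tending to one. The third term is nonnegative and has mean at most $2n$.
Markov's inequality completes the proof.
\end{proof}

Fix such an outcome. The rest of the argument is deterministic. We write
\[
 U\preceq Z\quad\text{if}\quad r(U|Z\cup L)=O(n).
\]
By Lemma~\ref{lem_outcome}(i), this relation is transitive and is preserved
under unions on the left. It also survives enlarging the right side, and
adding variables of total length $O(n)$ to the left side. Every derivation
below uses a number of these steps that depends only on the rule system.

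\begin{claim}
\label{cl_dec}
If $U,Z$ are sets of source variables with $U\preceq Z$, then there is
$V\subseteq L$ with
\[
 r(U\cup A(V)\,|\,Z\cup V)=O(n).
\]
\end{claim}

We call $V$ a \emph{decoding set} for $U$ from $Z$. Note that
$A(V)\preceq Z$.

\begin{proof}
Let $V$ attain the minimum in Lemma~\ref{lem_outcome}(iii) for the set
$Z\cup U$. Then
\begin{align*}
 r(U\cup A(V)|Z)+\|L\setminus V\|
 &\le r(U|Z)+r(L|Z\cup U)+O(n)\\
 &=r(L|Z)+r(U|Z\cup L)+O(n)\\
 &\le r(V|Z)+\|L\setminus V\|+O(n).
\end{align*}
Since $A(V)$ determines $V$, the quantity in the claim equals
$r(U\cup A(V)|Z)-r(V|Z)$.
\end{proof}

\begin{claim}
\label{cl_use}
Let $\lambda$ be a link, and let $\cP_\lambda$ consist of the payloads, at all
positions, of the links of length at least $\ell_\lambda$. If $V\subseteq L$
and $r(\cP_\lambda|\cR\cup V)=O(n)$, then $V$ contains $L_\lambda(i)$ for all
but $O(n/k^2)$ positions $i$.
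\end{claim}

\begin{proof}
By the choice of the lengths, the registers and the remaining payloads have
$O(n\ell_\lambda/k^2)$ bits in total. Lemma~\ref{lem_outcome}(i) and (iv) give
\[
 \|L\|-O(n)\le r(\cR\cup\cP)\le\|V\|+O(n\ell_\lambda/k^2).
\]
So $\|L\setminus V\|=O(n\ell_\lambda/k^2)$.
\end{proof}

Split $\cO$ into the set $\cO_2$ of all the variables $\alpha_e^2(i)$ and its
complement $\cO_1$. For $s=1,2$, consider the payloads of those copy links
whose hints lie in $\cO_s$. By Lemma~\ref{lem_outcome}(ii) and
Claim~\ref{cl_dec}, they have a decoding set $V_s$ from $\cO_s$.

The next claim says that the originals remain almost independent and uniform
given the hashes.

\begin{claim}
\label{cl_ind}
Every $U\subseteq\cO$ satisfies
$r(U|(\cO\setminus U)\cup L)\ge\|U\|-O(n)$. Consequently, if
$U\preceq(\cO\setminus U)\cup Z$ for a set $Z$ of variables, then
$\|U\|\le\|Z\|+O(n)$.
\end{claim}

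\begin{proof}
By Claim~\ref{cl_use}, the set $V_1\cup V_2$ contains all but $O(n/k^2)$ of
the hashes of copy links. Every copy is the mask of its copy link and has at
most $k^2$ bits. Since $A(V_1\cup V_2)\preceq\cO$, we get $\cR\preceq\cO$.
Also $\cP\preceq\cR$ by Lemma~\ref{lem_outcome}(ii). Hence
\[
 r(\cO|L)\ge r(\cR\cup\cP|L)-O(n)\ge r(\cR\cup\cP)-r(L)-O(n)
 \ge\|\cO\|-O(n).
\]
Subtracting $r(\cO\setminus U|L)\le\|\cO\setminus U\|+O(n)$ gives the first
assertion. The second follows from the chain rule and
Lemma~\ref{lem_outcome}(i).
\end{proof}

We now define the maps from which the permutations will come. Let $\lambda$
be a generator link or a rule link, let $e$ be its generator, and let
$I\subseteq[n]$. If $\lambda$ is a generator link, put
$Z_\lambda(I)=a_\lambda(I)$. If $\lambda=(\rho,h)$, put
\[
 Z_\lambda(I)=a_\lambda(I)\cup\cT_{<\rho},
\]
where $\cT_{<\rho}$ is the set of tags of the earlier rules at all positions.

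A rule uses each generator at most once. So $Z_\lambda(I)$ contains the hints
on $I$ of $\lambda$ and of all earlier links with generator $e$. Choose a
decoding set $V_\lambda(I)$ from $Z_\lambda(I)$ for the payloads of these
links on $I$, and put
\[
 J_\lambda(I)=\{j:L_\lambda(j)\in V_\lambda(I)\}.
\]
By Claim~\ref{cl_dec},
\begin{equation}
\label{eq_link}
 b_\lambda(J_\lambda(I))\preceq Z_\lambda(I).
\end{equation}

\begin{claim}
\label{cl_cover}
For every generator $e$ we have $\beta_e\preceq\alpha_e$. For every generator
link or rule link $\lambda$ and every partition $(I_1,I_2,I_3)$ of $[n]$, the
sets $J_\lambda(I_1),J_\lambda(I_2),J_\lambda(I_3)$ cover all but $O(n/k)$
positions.
\end{claim}

\begin{proof}
We treat the links in their order. Let $e$ be the generator of $\lambda$.
Consider the earlier links whose generator is not $e$. Let $Z'$ be the set of
their hints at all positions, and let $V'$ be a decoding set from $Z'$ for all
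their payloads. Claim~\ref{cl_use} applies to
\[
 V=V_1\cup V_2\cup V'\cup V_\lambda(I_1)\cup V_\lambda(I_2)
 \cup V_\lambda(I_3).
\]
It remains to show that $V_1$, $V_2$ and $V'$ contain few hashes of $\lambda$.

Let $J$ be the set of positions $j$ with $L_\lambda(j)\in V_1$. The mask of
$\lambda$ contains both halves of $\alpha_e$, so $\alpha_e^2(J)\preceq\cO_1$.
Claim~\ref{cl_ind} gives $|J|=O(n/k^2)$. The same argument with $\alpha_e^1$
applies to $V_2$.

Now let $J$ be the corresponding set for $V'$, so that
$\alpha_e(J)\preceq Z'$. There are two cases.

If $\lambda$ is a generator link, then $Z'$ consists of the $\beta_{e'}$ for
the earlier generators $e'$. By induction, $Z'\preceq\cO\setminus\alpha_e$,
and so $|J|=O(n/k^2)$. Thus the three sets cover all but $O(n/k^2)$
positions. The registers $\alpha_e$ at the remaining positions have $O(n)$
bits, so \eqref{eq_link} gives $\alpha_e\preceq\beta_e$. Using
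Claim~\ref{cl_ind}, we obtain
\[
 r(\beta_e|\alpha_e\cup L)\le r(\beta_e|L)-r(\alpha_e|L)+O(n)
 \le\|\beta_e\|-\|\alpha_e\|+O(n)=O(n).
\]

If $\lambda$ is a rule link, then all the generator links have already been
treated. Hence $Z'\preceq(\cO\setminus\alpha_e)\cup\cT$. Since
$\|\cT\|=O(kn)$, Claim~\ref{cl_ind} gives $|J|=O(n/k)$.
\end{proof}

\begin{claim}
\label{cl_perm}
There are permutations $\pi_e$ of $[n]$ such that
$|\pi_e(I)\setminus J_\lambda(I)|=O(n/k)$ for every link $\lambda$ with
generator $e$ and every $I\subseteq[n]$.
\end{claim}

\begin{proof}
Write $J_e$ for the map of the generator link of $e$. By \eqref{eq_link},
\[
 \alpha_e\big(J_e(I)\cup J_\lambda(I)\big)\preceq\beta_e(I)\cup\cT .
\]
Claim~\ref{cl_ind} then gives
\begin{equation}
\label{eq_size}
 |J_e(I)\cup J_\lambda(I)|\le|I|+O(n/k).
\end{equation}
By Claim~\ref{cl_cover} and Lemma~\ref{lem_perm}, there is a permutation
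$\pi_e$ with $|J_e(I)\sd\pi_e(I)|=O(n/k)$ for all $I$.

Next apply Claim~\ref{cl_cover} to $\lambda$ and the partition
$(I,[n]\setminus I,\emptyset)$, and apply \eqref{eq_size} to the last two
parts. This gives $|J_\lambda(I)|\ge|I|-O(n/k)$. Comparing with
\eqref{eq_size}, we get $|J_e(I)\setminus J_\lambda(I)|=O(n/k)$.
\end{proof}

\begin{proof}[Proof of part (b)]
We show that $[n]$, with the modes $\theta^n$ and the permutations of
Claim~\ref{cl_perm}, is an $O(1/k)$-model. Its mode distribution is as
required by Lemma~\ref{lem_outcome}(v).

We treat the rules in their order. For $\rho=(e_1,\dots,e_m;\Gamma,\Gamma')$,
let $\cO_{<\rho}$ consist of all the $\alpha_e$ and the original tags of the
earlier rules. Our induction hypothesis is $\cT_{<\rho}\preceq\cO_{<\rho}$.
By Claim~\ref{cl_cover}, we also have $\beta_e\preceq\cO_{<\rho}$ for all $e$.

Consider only the tag on the left side of \eqref{eq_link}. By
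Claim~\ref{cl_perm}, we may replace $J_\lambda(I)$ there by $\pi_e(I)$,
because this adds $O(n/k)$ variables of $k$ bits each. Let $I_\Gamma$ and
$I_{\Gamma'}$ be the sets of positions with modes in $\Gamma$ and in
$\Gamma'$. For all $I$ we obtain
\begin{align}
 \tau_\rho^h(\pi_{e_h}I)&\preceq\tau_\rho^{h-1}(I)\cup\cO_{<\rho},
 \qquad 1\le h<m,\label{eq_step}\\
 \tau_\rho^0(I_\Gamma\cap\pi_{e_m}I)&\preceq
 \tau_\rho^{m-1}(I\cap I_{\Gamma'})\cup\cO_{<\rho}.\label{eq_last}
\end{align}
Taking $I=[n]$ in \eqref{eq_step} gives the induction hypothesis for the next
rule.

Put $\sigma=\pi_{e_{m-1}}\cdots\pi_{e_1}$ and $\psi=\pi_{e_m}\sigma$. Apply
\eqref{eq_last} to the set $\sigma I$, and then apply \eqref{eq_step} for
$h=m-1,\dots,1$. The result is
\[
 \tau_\rho^0(I_\Gamma\cap\psi I)\preceq
 \tau_\rho^0(I\cap\sigma^{-1}I_{\Gamma'})\cup\cO_{<\rho}.
\]
All the variables here are originals, and $\cO_{<\rho}$ is disjoint from
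$\tau_\rho^0$. By Claim~\ref{cl_ind}, for every $I$,
\[
 \big|(I_\Gamma\cap\psi I)\setminus(I\cap\sigma^{-1}I_{\Gamma'})\big|=O(n/k).
\]

Choose $I$ uniformly at random, and let $j$ be a position at which $\rho$
fails. Then $j\in I_\Gamma$, and either $\sigma(j)\notin I_{\Gamma'}$ or
$\psi(j)\ne j$. In the first case, $j$ belongs to the displayed set whenever
$\psi^{-1}(j)\in I$. In the second case, it belongs to that set whenever
$\psi^{-1}(j)\in I$ and $j\notin I$. Each of these events has probability at
least $1/4$. So $\rho$ fails at $O(n/k)$ positions, which completes the proof
of Theorem~\ref{thm_sim}.
\end{proof}

\end{document}
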